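# Set cover that is exact on pairs: a set-by-set analysis of restricted packing phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an algorithm for unweighted set cover must pay for each individual set of an optimal solution. The greedy algorithm pays $H_i$ for a set of size $i$, so it overpays for pairs. Semi-local optimization pays exactly 1 for sets of size at most two, but $(i+1)/3$ for larger sets. We present a deterministic polynomial-time algorithm that pays exactly 1 for sets of size at most two and $H_i-(4/3-\ln 2)+O(1/i)$ for sets of size $i$. The set sizes need not be bounded.

For odd $k$, this guarantee contains the $k$-set cover ratio of Fürer and Yu as a special case, and it extends that ratio to unweighted partial cover. It also gives the ratio $49/60$ for the unweighted complementary set cover, spanning star forest and color saving problems, for which the best bound known to us is $193/240$.

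## 1 Introduction

An instance of set cover is a set $V$ of $n$ elements together with a list $\mathcal S$ of subsets whose union is $V$. The goal is to cover $V$ with as few of these sets as possible. All problems in this paper are unweighted. When no set has more than $k$ elements, the problem is called $k$-set cover. The greedy algorithm approximates it within $H_k=1+\frac12+\dots+\frac1k$ [3, 13, 15]. Trevisan [17] showed that, for some constant $C$, the ratio $\ln k-C\ln\ln k$ cannot be achieved in polynomial time unless P = NP.

A line of work has lowered the ratio to $H_k-\gamma$. The constant $\gamma$ was raised to $1/6$ by Goldschmidt et al. [9], to $1/3$ by Halldórsson [11], to $1/2$ by Duh and Fürer [6], and to $0.5026$ by Levin [14]. Athanassopoulos, Caragiannis and Kaklamanis [1] replaced the greedy phases for large sets by packing phases, and obtained $\gamma\approx0.5902$ for large $k$ through a factor-revealing linear program. Fürer and Yu [7] then reached $\gamma\approx0.6402$.

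These ratios charge the same amount for every optimal set, however small it is. Two classical guarantees are finer. Say that an algorithm has *prices* $c_1\le c_2\le\cdots$ if, for every instance and every cover $\mathcal O$, it outputs at most
$$\sum_{S\in\mathcal O}c_{|S|}$$
sets. Call it *exact on pairs* if $c_1=c_2=1$. The greedy algorithm has prices $H_i$, which grow logarithmically but include $c_2=3/2$. The semi-local optimization algorithm of [6] is exact on pairs, but its other prices are $(i+1)/3$. The analysis in [1] uses this second list as a black box for its last phase.

*Can one algorithm be exact on pairs and have logarithmic prices?* We have not found this question in the literature. Running greedy or packing phases before semi-local optimization does not answer it. Take $j\ge3$ disjoint pairs and one further set that contains one element of each pair. A greedy or packing phase for size $j$ selects that set and ends with $j+1$ sets, although the $j$ pairs form a cover.

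We answer the question affirmatively. Our algorithm has the prices
$$1,\quad 1,\quad \tfrac43,\quad \tfrac43+\tfrac15,\quad \tfrac43+\tfrac25,\quad \tfrac43+\tfrac25+\tfrac17,\quad \tfrac43+\tfrac25+\tfrac27,\quad\dots$$
and the $i$-th of them is $H_i-(4/3-\ln 2)+O(1/i)$. Unless P = NP, no price can be improved by more than an additive $O(\ln\ln i)$, by [17]. Exactness also cannot extend to triples, since that would solve 3-dimensional matching.

We do not improve the ratio for ordinary $k$-set cover. We match the bound of [7] for odd $k$ and are slightly above it for even $k$. The gain is that the bound holds set by set, which improves the ratios of other problems.

- Pairs cost exactly 1, so a reduction may add any number of them without loss. This gives the ratio $c_k$ for partial $k$-set cover, even with separate quotas for disjoint groups of elements. The bounds known to us for partial cover are $H_k$ [16], and $4/3$ for $k=3$ [8].
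- When the objective is $n$ minus the size of the cover, the ratio is decided by small optimal sets. We obtain $49/60\approx0.817$ for complementary set cover, spanning star forest and color saving, compared with $193/240\approx0.804$ in [2].

The ingredients of the algorithm come from earlier work. Restricted phases, which may not increase the number of singletons in the final cover, are due to Duh and Fürer [6]. Fürer and Yu [7] combined them with the local search of Hurkens and Schrijver [12] for sizes 4, 5 and 6. We restrict every phase and use only the simplest exchange, of one set for two.

The new part is the analysis. It merges the computed cover with an arbitrary one without creating singletons, and it takes the place of the blocking trees of [7]. As in [1], the resulting inequalities are then combined through the dual of a factor-revealing LP.

Section 2 describes the algorithm and states the main theorems. Section 3 derives the LP, and Section 4 proves the theorems. The applications are in Section 5.

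## 2 Algorithm description

From now on, a *set* is a nonempty subset of a member of $\mathcal S$, and an *$i$-set* is a set with $i$ elements. These subsets are never listed explicitly. A *partition* is a cover by disjoint sets. Every cover can be shrunk to a partition, and prices are nondecreasing, so it suffices to compare an algorithm with partitions. The largest size $k$ depends on the input and need not be constant; we assume $k\ge2$.

We first recall the two guarantees with which ours should be compared. Neither is used in our proofs.

**Theorem 1 (Duh and Fürer [6]; see [1, Theorem 1]).** *Semi-local $(2,1)$-optimization has prices $c_1=c_2=1$ and $c_i=(i+1)/3$ for $i\ge3$.*

**Theorem 2 (Fürer and Yu [7]).** *For constant $k$ and $\epsilon>0$, $k$-set cover can be approximated within $2H_k-H_{(k-1)/2}-\frac43+\epsilon$ for odd $k\ge5$, and within $2H_k-H_{k/2}+\frac2k-\frac1{k-1}-\frac43+\epsilon$ for even $k\ge6$.*

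The only external result that we need concerns factors of graphs.

**Theorem 3 (Cornuéjols [4]).** *Suppose that each vertex $x$ of a graph has a set $B_x$ of allowed degrees, and that no two consecutive integers between $\min B_x$ and $\max B_x$ are missing from $B_x$. In polynomial time, one can find a spanning subgraph in which all degrees are allowed, or report that none exists.*

Let $s$ be the minimum number of 1-sets in a partition of $V$. A collection $\Pi$ of disjoint sets, each of size at least 2, is *safe* if it is contained in a partition of $V$ with exactly $s$ 1-sets. Every subcollection of a safe collection is safe.

**Algorithm RP.** Start with $\Pi=\emptyset$.

> **Restricted packing phases:** For $j=k$ down to 2, apply the following operations for as long as one of them yields a safe collection:
> - add a $j$-set to $\Pi$;
> - if $j$ is even and $j\ge4$, replace one $j$-set of $\Pi$ by two $j$-sets.
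>
> **Output:** $\Pi$, together with a 1-set for each element that $\Pi$ does not cover.

Let $o(\ell)$ be the smallest odd integer that is at least $\ell$. For the rest of the paper, put
$$c_1=c_2=1,\qquad c_i=1+\sum_{\ell=3}^{i}\frac1{o(\ell)}\quad(i\ge3).\tag{1}$$

**Theorem 4.** *Algorithm RP can be implemented in deterministic time polynomial in $n$ and $|\mathcal S|$. For every partition $\mathcal O$ of $V$, it outputs at most $\sum_{S\in\mathcal O}c_{|S|}$ sets.*

For odd $i\ge3$, (1) gives $c_i=2H_i-H_{(i-1)/2}-\frac43$. Hence $c_i=H_i+\ln2-\frac43+O(1/i)$. For odd $k\ge5$, the ratio $c_k$ is that of Theorem 2 without the $\epsilon$. For even $k\ge6$, it exceeds that ratio by $2/(k^3-k)$. See Table 1.

Our second theorem shows that (1) is the exact price list of the algorithm.

**Theorem 5.** *For every $i\ge3$, there is an instance with an optimal cover consisting of $i$-sets on which algorithm RP can output $c_i$ times the optimal number of sets.*

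**Table 1.** The first three columns after $i$ are prices for an optimal $i$-set, valid in all instances. The last two are ratios for instances with $k=i$.

| $i$ | Greedy | Semi-local [6] | RP | Ratio of [1] | Ratio of [7] |
|---|---|---|---|---|---|
| 2 | 1.5 | 1 | 1 | – | – |
| 3 | 1.8333 | 1.3333 | 1.3333 | 1.3333 | 1.3333 |
| 4 | 2.0833 | 1.6667 | 1.5333 | 1.5833 | 1.5208 |
| 5 | 2.2833 | 2 | 1.7333 | 1.7833 | 1.7333 |
| 6 | 2.45 | 2.3333 | 1.8762 | 1.9208 | 1.8667 |
| 7 | 2.5929 | 2.6667 | 2.0190 | 2.0690 | 2.0190 |
| 21 | 3.6454 | 7.3333 | 3.0284 | 3.0784 | 3.0284 |

## 3 Analysis through a factor-revealing LP

Let $\mathcal P$ be the output of the algorithm. We call its sets *parts*, and write $b_i$ for the number of parts of size $i$. For $j\ge2$, let $\Pi_j$ consist of the parts of size at least $j$. For $j\le k$, this is the collection $\Pi$ at the end of phase $j$, and for $j>k$ it is empty. We use two properties.

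- **(A)** For $j\ge2$, no set of size at least $j$ can be added to $\Pi_j$ so that the result is safe.
- **(B)** For even $j\ge4$, no $j$-set of $\Pi_j$ can be replaced by two $j$-sets so that the result is safe.

Property (B) is part of the stopping rule. For (A), suppose that an $i$-set $X$ with $i\ge j$ could be added. Then the subcollection $\Pi_i\cup\{X\}$ would be safe as well, and phase $i$ would not have stopped.

The collection $\Pi_2$ lies in a partition with $s$ 1-sets. By (A), all other sets of that partition are 1-sets. The partition is therefore $\mathcal P$, and $b_1=s$.

Fix any partition $\mathcal O$. It will be convenient to count a 1-set as two elements, in both $\mathcal P$ and $\mathcal O$. Put $\|S\|=\max\{|S|,2\}$. For $j\ge2$, let $V_j$ be the union of the parts of size at most $j$, and define
$$u_j=|V_j|+b_1,\qquad m_j=\sum_{S\in\mathcal O}\min\{\|S\|,j\}.$$

After an unrestricted phase for size $j$, no set of $\mathcal O$ has $j$ uncovered elements. This fails for restricted phases, because those elements may be needed as partners of elements that would otherwise become 1-sets. The following procedure sets such partners aside.

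**The fixing procedure.** Each element is either *free* or *fixed*. We maintain the following invariant: a part of size at least 2 has either no fixed elements or at least two.

As long as some $S\in\mathcal O$ has exactly one free element $v$, we let $S$ *fire* at $v$. Let $T$ be the part containing $v$. There are three kinds of step.

- *Trivial step:* $T=\{v\}$. Fix $v$.
- *Double step:* $|T|\ge2$ and $T$ has no fixed element. Fix $v$ and one other element of $T$, called the *partner* of $v$.
- *Light step:* $|T|\ge2$ and $T$ already has fixed elements. Fix $v$.

Each step preserves the invariant. A set that fires has no free element left, so it fires at most once. Each part takes part in at most one double step.

When the procedure stops, form the *hybrid* partition. Its sets are the nonempty fixed portions of the parts and the nonempty free portions of the sets of $\mathcal O$. No free portion has size 1. By the invariant, the only 1-sets of the hybrid are therefore fixed 1-sets of $\mathcal P$. Every partition has at least $s=b_1$ 1-sets. Thus *the hybrid has exactly $s$ 1-sets, and all 1-sets of $\mathcal P$ are fixed*.

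**Lemma 1.** *For every $j\ge2$, we have $u_j\le m_j$.*

*Proof.* Fix the elements outside $V_j$, leave the others free, and run the procedure. For $S\in\mathcal O$, let $d(S)=2$ if $S$ fired. Otherwise let $d(S)$ be the number of free elements of $S$ at the end.

The hybrid contains $\Pi_{j+1}$ and has $s$ 1-sets. By (A), every free portion has at most $j$ elements. Hence
$$d(S)\le\min\{\|S\|,j\}.\tag{2}$$

Each element of $V_j$ is either free at the end or was fixed in a step. A step fixes at most two elements, and there are exactly $b_1$ trivial steps, each fixing only one. Therefore
$$u_j=|V_j|+b_1\le\sum_{S\in\mathcal O}d(S).\tag{3}$$
The lemma follows from (2) and (3). ∎

The next lemma accounts for the exchanges.

**Lemma 2.** *For every even $j\ge4$, we have $u_{j-1}+u_j\le2m_{j-1}+b_j$.*

*Proof.* Call the run in the proof of Lemma 1 the *first stage*. For the *second stage*, fix all elements that are still free and lie in parts of size $j$; call these elements *seeds*. The invariant still holds. Continue the procedure until it stops again, and let $\mathcal Q$ be the resulting hybrid.

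Let $d'(S)=2$ if $S$ fired in either stage. Otherwise let $d'(S)$ be the final number of free elements of $S$. Since $\mathcal Q$ contains $\Pi_j$, property (A) gives
$$d'(S)\le\min\{\|S\|,j-1\}.\tag{4}$$

Let $L$ be the number of light steps in the second stage. Each element of $V_{j-1}$ is either free at the end or was fixed in a step of one of the stages. The $b_1$ trivial steps and these $L$ light steps fix only one element each. Hence
$$u_{j-1}\le\sum_{S\in\mathcal O}d'(S)-L.\tag{5}$$

Call $S\in\mathcal O$ *heavy* if $d(S)=j$ and $d'(S)=j-1$, and let $h$ be the number of heavy sets. By (2) and (4), the sum $d(S)+d'(S)$ is at most $2\min\{\|S\|,j-1\}$ if $S$ is not heavy. If $S$ is heavy, it exceeds that bound by 1. Adding (3) and (5), we get
$$u_{j-1}+u_j\le2m_{j-1}+h-L.$$
It remains to prove that $h\le b_j+L$. We do so by tracing each heavy set back to a part of size $j$.

*Chains.* Let $S$ be heavy. Since $d'(S)=j-1\ge3$, the set $S$ never fired, and exactly one of its elements was fixed in the second stage. Call this element $w_0$. It is either a seed or a partner.

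Suppose that $w_{r-1}$ has been defined and is a seed or a partner of the second stage. If it is a seed, stop. Otherwise it is the partner of an element $v_r$ at which some set $S_r\in\mathcal O$ fired in the second stage. The element $v_r$ was free at the end of the first stage, so $S_r$ then had at least one other free element. Let $w_r$ be such an element.

The element $w_r$ was fixed in the second stage before $S_r$ fired, and hence before $w_{r-1}$ was fixed. No set fired at $w_r$, because $w_r$ belongs to $S_r$, which fired only at $v_r$. So $w_r$ is again a seed or a partner. The times of fixing strictly decrease, and we obtain a finite *chain* of distinct elements
$$w_0,\ v_1,\ w_1,\ \dots,\ v_t,\ w_t\qquad(t\ge0)$$
that ends at a seed $w_t$.

The chains of different heavy sets are disjoint, because a chain can be retraced from any of its elements. If a set fired at the element, then it is some $v_r$, and its predecessor is its partner. Otherwise, consider the set of $\mathcal O$ that contains the element. If that set fired, the predecessor is the element at which it fired. If it did not fire, it is the heavy set at which the chain starts.

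*Intact chains.* Call the pairs $\{w_{r-1},v_r\}$ the *links* of a chain. Each link was fixed in a double step of the second stage. Hence different links, in the same chain or in different chains, lie in different parts. A link is a set of $\mathcal Q$ unless a later light step fixed another element of its part.

Call a chain *intact* if all its links are sets of $\mathcal Q$. A light step spoils at most one link, so at least $h-L$ chains are intact.

*The exchange.* Suppose that two intact chains end in the same part $T$, which has size $j$. Modify $\mathcal Q$ as follows along each of the two chains:

1. Remove the seed $w_t$ from $T$.
2. Replace each link $\{w_{r-1},v_r\}$ by $\{v_r,w_r\}$, which is a subset of $S_r$.
3. Add $w_0$ to the free portion of the heavy set, which turns that portion into a $j$-set.

The chains are disjoint, so the result is a partition of $V$. The part $T$ keeps $j-2\ge2$ elements, so the number of 1-sets is still $s$. This partition contains $\Pi_j\setminus\{T\}$ and two further $j$-sets, contrary to (B).

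Thus at most one intact chain ends in each part of size $j$, and $h-L\le b_j$. ∎

We now collect the constraints. Let $K$ be an even integer larger than $k$. A part of size $i\ge2$ contributes $i$ to each of $u_i,\dots,u_K$, and a part of size 1 contributes 2 to each of $u_2,\dots,u_K$. Since
$$\sum_{j=i}^K\frac1{j(j+1)}+\frac1{K+1}=\frac1i,$$
we have
$$|\mathcal P|=\sum_{j=2}^{K}\frac{u_j}{j(j+1)}+\frac{u_K}{K+1}.$$
Substituting $b_j=(u_j-u_{j-1})/j$ in Lemma 2, and using Lemma 1 for $j=2$ and $j=K$, we obtain the following statement.

**Lemma 3.** *The number of sets output by algorithm RP is at most the value of the linear program*
$$
\begin{aligned}
\text{maximize}\quad&\sum_{j=2}^{K}\frac{u_j}{j(j+1)}+\frac{u_K}{K+1}\\
\text{subject to}\quad&u_2\le m_2,\\
&(j+1)u_{j-1}+(j-1)u_j\le2j\,m_{j-1},&&j=4,6,\dots,K,\\
&u_K\le m_K,\\
&u_j\ge0,&&j=2,\dots,K.
\end{aligned}
$$

The right-hand sides are sums over the sets of $\mathcal O$. Every feasible dual solution therefore yields a list of prices.

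## 4 Proofs of main theorems

*Proof of Theorem 4.* We first bound the size of the output. Multiply the first constraint of the LP by $1/6$, the constraint for even $j$ by $\frac1{(j-1)j(j+1)}$, and the constraint $u_K\le m_K$ by $\frac1{K+1}$. The constraint for $j$ becomes
$$\frac{u_{j-1}}{(j-1)j}+\frac{u_j}{j(j+1)}\le\Bigl(\frac1{j-1}-\frac1{j+1}\Bigr)m_{j-1}.$$
The left-hand sides add up to the objective function. Hence $|\mathcal P|\le\sum_{S\in\mathcal O}f(\|S\|)$, where for $2\le i\le k$
$$f(i)=\frac13+\sum_{q=3,5,\dots,K-1}\Bigl(\frac1q-\frac1{q+2}\Bigr)\min\{i,q\}+\frac i{K+1}.$$

The sum telescopes. For $i=2$, we get
$$f(2)=\frac13+2\Bigl(\frac13-\frac1{K+1}\Bigr)+\frac2{K+1}=1.$$
For $3\le i\le k$, only the terms with $q\ge o(i)$ change between $i-1$ and $i$, so
$$f(i)-f(i-1)=\Bigl(\frac1{o(i)}-\frac1{K+1}\Bigr)+\frac1{K+1}=\frac1{o(i)}.$$
Thus $f(\|S\|)=c_{|S|}$ for every $S\in\mathcal O$, as required.

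We turn to the running time. Each operation increases $|\Pi|$, so there are at most $n/2$ operations in total. To search for an exchange in phase $j$, try every $j$-set $T\in\Pi$ and every two members $A,B$ of $\mathcal S$, possibly equal. Let $U$ be the set of elements not covered by $\Pi\setminus\{T\}$. Build a bipartite graph with $U$ on one side, where each element has allowed degree 1. The other side has the following vertices:

- for each member of $\mathcal S$, a vertex adjacent to its elements in $U$, with every degree except 1 allowed;
- two extra vertices, adjacent to $A\cap U$ and to $B\cap U$ respectively, each with allowed degree $j$;
- one vertex adjacent to all of $U$, with allowed degree $s$.

A subgraph with allowed degrees defines a partition of $U$. It consists of a $j$-subset of $A$, a $j$-subset of $B$, exactly $s$ 1-sets, and other sets of size at least 2. Conversely, every such partition gives such a subgraph: assign each of the other sets to a member of $\mathcal S$ that contains it. So Theorem 3 finds a safe exchange whenever one exists.

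Additions are found in the same way, with no set $T$ and with one extra vertex. Finally, $s$ is computed by taking $U=V$, omitting the extra vertices, and finding the smallest degree of the last vertex for which a subgraph exists. ∎

*Proof of Theorem 5.* The example follows the alternation between consecutive phases that also underlies the bound of [7]. Take $N=(i+1)!$ disjoint $i$-sets, called the *original* sets, and number the elements of each from 1 to $i$. For every odd $j$ with $3\le j\le o(i)$, consider all elements whose number $\ell$ satisfies $\ell\ge3$ and $o(\ell)=j$. Their count is a multiple of $N$, and hence of $j$. Partition them arbitrarily into $j$-sets and add these to the instance.

No two elements numbered 1 lie in a common set, so the original sets form an optimal cover. Also $s=0$.

In each odd phase $j$, let the algorithm select the added $j$-sets. This is safe, since the elements that remain in each original set number at least two and form a set. For $j\ge5$, every set of uncovered elements then has size at most $j-2$. So phase $j$ ends, and phase $j-1$ selects nothing. After phase 3, only the elements numbered 1 and 2 remain, and phase 2 covers them with $N$ pairs. The output has size
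$$N+\sum_{\ell=3}^{i}\frac N{o(\ell)}=c_iN.\qquad∎$$

## 5 Extensions

Exactness on pairs allows us to add side conditions at no cost. In *set cover with waivers*, the instance also contains a bipartite graph between $V$ and a set $W$ of waivers. A solution is a collection of sets such that the uncovered elements can be matched to distinct adjacent waivers.

Partial cover, in which at least $p$ elements must be covered, is the case of $n-p$ waivers adjacent to all elements. Quotas for disjoint groups of elements are expressed by giving each group its own waivers.

**Corollary 1.** *In polynomial time, one can find a solution of set cover with waivers that has at most $\sum_{S\in\mathcal O}c_{|S|}$ sets, for every solution $\mathcal O$. In particular, unweighted partial $k$-set cover, with any number of quotas for disjoint groups, can be approximated within $c_k$.*

*Proof.* Make each waiver $x$ a new element. Add the set $\{x\}$, and add $\{x,v\}$ for each element $v$ adjacent to $x$. A solution $\mathcal O$ extends to a cover of the new instance by adding one set of size at most 2 per waiver. By Theorem 4, algorithm RP outputs a partition with at most $|W|+\sum_{S\in\mathcal O}c_{|S|}$ sets.

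No set contains two waivers, so exactly $|W|$ sets of this partition contain one. These sets match the original elements that they cover to distinct waivers. The remaining sets therefore form the required solution. ∎

Note that $|W|$ may be arbitrarily larger than the optimum, so this reduction needs $c_2$ to equal 1 exactly.

In *complementary set cover*, the goal is to maximize $n$ minus the number of sets in a cover. Two graph problems are of this kind.

- *Spanning star forest* asks for a spanning forest of stars with as many edges as possible. It is the case in which $\mathcal S$ consists of the closed neighborhoods.
- *Color saving* asks for a proper coloring that maximizes the number of vertices minus the number of colors. Here the sets are the independent sets, which are not listed in the input.

**Corollary 2.** *The unweighted complementary set cover, spanning star forest and color saving problems have deterministic polynomial-time $49/60$-approximation algorithms.*

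*Proof.* We have
$$c_i\le1+\tfrac{11}{60}(i-1)\qquad\text{for all }i\ge1.\tag{6}$$
For $i\le5$, this follows from the values $1,1,\frac43,\frac{23}{15},\frac{26}{15}$. Beyond that, each increment is at most $\frac17<\frac{11}{60}$. If $\mathcal O$ is an optimal partition, Theorem 4 gives
$$n-|\mathcal P|\ge\sum_{S\in\mathcal O}\bigl(|S|-c_{|S|}\bigr)\ge\frac{49}{60}\sum_{S\in\mathcal O}(|S|-1)=\frac{49}{60}\,(n-|\mathcal O|).$$
This proves the claim for the first two problems.

For color saving, run algorithm RP on the independent sets of size at most 15. Split each class of an optimal coloring into sets of size 15 and one set of size between 1 and 15. Since $c_{15}<2.72<15\cdot\frac{11}{60}$, inequality (6) shows that the pieces of a class of size $i$ have total price at most $1+\frac{11}{60}(i-1)$. The same calculation now applies. ∎

By Theorem 5, lower prices require a different algorithm. Set packing now has better approximation algorithms than one-for-two exchanges [5, 10], but we do not know how to run them inside a restricted phase. We leave open whether any price $c_i$ with $i\ge3$ can be lowered by a polynomial-time algorithm that remains exact on pairs.
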